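\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The order of the best decay rate of a slender Timoshenko beam under passive linear control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how fast passive, linear, time-invariant control can damp a Timoshenko cantilever with thickness ratio $h$ and Lipschitz, spatially varying parameters. We allow any symmetric damping, local or not, together with any passive mechanism or controller of order $k$. If $k+1\le c/h$, the best exponential decay rate is comparable to the $(k+1)$-th natural frequency of the beam. If $k\ge C/h$, every motion can be stopped in finite time by elastic supports, a tip damper and a bounded viscous damping that couples the two velocities. The constants depend only on bounds for the normalised parameters. For damping alone we give an explicit upper bound, which is finite under an integral condition whose constant is optimal. An example shows that no damping of a typical beam is 18 times faster than critical viscous damping.
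\end{abstract}

\section{Introduction}\label{sec:intro}

Robot links and other slender structures are commonly modelled as Timoshenko beams, and their vibrations are often removed by passive means. Exponential stability is known for boundary dampers \cite{Kim1987}, for viscous damping with constant \cite{Raposo2005} or varying parameters \cite{Shi2001}, and for dynamic boundary controllers designed in the port-Hamiltonian (PH) framework \cite{Jacob2012,Ramirez2014}. Mattioni, Wu and Le Gorrec \cite{Mattioni2022} obtained an explicit decay rate for the viscously damped beam from a Lyapunov function; see \cite{Egger2023,Coron2026} for related functionals for wave equations. They observed that their rate is conservative, and proposed to study next a damped beam that belongs to a mechanism.

These results bound the rate of a given design from below. They do not say what the best design can achieve. For a string there is no limit. A matched boundary damper stops every motion in finite time (see \cite{Cox1995}), and Castro and Cox \cite{Castro2001} reached arbitrarily large rates by viscous damping; see also \cite{Freitas2020}. For finitely many oscillators the rate is at most the geometric mean of the frequencies \cite{Freitas1999,Arnold2026}, but this bound diverges with the number of modes. Fast decay can also be obtained by time-dependent damping \cite{Ghisi2015} and, for the Timoshenko beam, by active state feedback \cite{Chen2024,Schmidt2026}. To our knowledge, no upper bound valid for all passive designs has been published for this beam. Its frequencies grow linearly, like those of the string, so their growth alone cannot give such a bound.

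We consider a cantilever with Lipschitz parameters and thickness ratio $h$, normalised as in Assumption~\ref{ass:slender}. Let $\alpha_k$ be the supremum of the decay rate over all symmetric dampings and all passive, linear, time-invariant interconnections of order at most $k$. A controller with $n$ states and $p$ ports has order at most $n+p$, an elastic support has order at most $4$, and dampers are not counted. We prove that
\begin{equation}\label{eq:law}
\begin{aligned}
&c\,h(k+1)^2\le\alpha_k\le C\,h(k+1)^2 &&\text{if } (k+1)h\le c,\\
&\alpha_k=\infty,\ \text{with extinction in finite time,} &&\text{if } kh\ge C,
\end{aligned}
\end{equation}
where $c,C>0$ do not depend on $h$ or $k$. In the first regime, equally spaced springs and ordinary viscous damping are therefore optimal up to a constant factor among all these designs. For small $h$, the least order that permits arbitrarily fast decay is comparable to the slenderness $1/h$. For $k=0$ we also obtain an explicit upper bound.

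The upper bounds come from two inequalities for dissipative operators. The second says that the density of natural frequencies cannot drop by a large factor in the band below the decay rate, whereas bending makes it drop. These inequalities are quantitative relatives of Krein's results on dissipative Volterra operators \cite{Gohberg1969}. Their proof uses Ky Fan's majorization \cite{Fan1950} and a function modelled on Koplienko's spectral shift \cite{Koplienko1984}. The extinction result extends the factorization behind the scalar damping of \cite{Castro2001} to a matrix Riccati equation, which the supports restart before the damping loses positivity.

Section~\ref{sec:prelim} proves the operator inequalities and defines passive interconnections. Section~\ref{sec:main} contains the beam model, the proof of \eqref{eq:law}, the explicit bound and an example. Section~\ref{sec:conclusions} lists what remains open.

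\section{Preliminaries}\label{sec:prelim}

\subsection{Useful inequalities}

All Hilbert spaces are complex and separable, and eigenvalues are repeated according to multiplicity. For a compact self-adjoint operator $S$ with eigenvalues $\sigma_j$, and for $r,s>0$, we set
\begin{equation}\label{eq:Lambda}
\begin{gathered}
n_S(r)=\#\{j:|\sigma_j|\ge 1/r\},\qquad \theta_S=\Big(\sum_j\sigma_j^2\Big)^{1/2},\\
\Lambda_S(s)=\frac12\sum_j\log(1+s^2\sigma_j^2)=\int_0^\infty\frac{s^2\,n_S(r)}{r(r^2+s^2)}\,dr .
\end{gathered}
\end{equation}
We also use the increasing convex function
\begin{equation}
\psi(x)=x-\log(1+x)=x^2\int_0^1\frac{1-t}{(1+xt)^2}\,dt,\qquad x\ge0 .
\end{equation}
The quotient $\psi(x)/x$ increases, while $\psi(x)/x^2$ decreases and is at most $1/2$. Finally, nonnegative trace class operators $A,B$ satisfy
\begin{equation}\label{eq:subdet}
\det(I+A+B)\le\det(I+A)\det(I+B),
\end{equation}
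because the left side equals $\det(I+A)\det(I+B^{1/2}(I+A)^{-1}B^{1/2})$.

The next lemma is the source of all our upper bounds. Its conclusions do not involve $H$, which will carry the damping.

\begin{lemma}\label{lem:key}
Let $G=H+iS$, where $H\ge0$ is bounded and $S$ is self-adjoint and Hilbert--Schmidt. Suppose that the spectral radius of $G$ is at most $1/R$, with $0<R<\infty$. Then
\begin{align}
\psi\Big(\theta_S\frac{sR}{s+R}\Big)&\le\Lambda_S(s) &&\text{for all } s>0,\label{eq:keyA}\\
\frac{n_S(r)}{r}&\le300\,\frac{\Lambda_S(s)}{s} &&\text{for all } 0<r\le s<R.\label{eq:keyB}
\end{align}
\end{lemma}

\begin{proof}
In Steps 1--3 the space has finite dimension. We write $\tilde s=sR/(s+R)$, and likewise $\tilde r$.

\emph{Step 1: a determinant identity.} Let $\mu_j=x_j+iy_j$ be the eigenvalues of $G$ and $b_j$ those of $H$. Put $S_s=(I+sH)^{-1/2}S(I+sH)^{-1/2}$. Since $I+sG=(I+sH)^{1/2}(I+isS_s)(I+sH)^{1/2}$, and the singular values of $S_s$ do not exceed those of $S$,
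\begin{equation}\label{eq:Psi}
\Psi(s):=\log|\det(I+sG)|-\log\det(I+sH)=\tfrac12\log\det(I+s^2S_s^2)\le\Lambda_S(s).
\end{equation}
In an orthonormal basis $(e_j)$ that triangularizes $G$ we have $x_j=\langle He_j,e_j\rangle\in[0,1/R]$. Hence $\sum x_j=\sum b_j$, and Jensen's inequality gives
\[
\kappa(t):=\sum_j(b_j-t)_+-\sum_j(x_j-t)_+\ge0,\qquad t\ge0 .
\]
By Taylor's formula, $\sum f(b_j)-\sum f(x_j)=\int_0^\infty f''\kappa\,dt$ for $f\in C^2([0,\infty))$. We apply this to $f(t)=-\log(1+st)$ and to $f(t)=t^2$. Together with $\re\tr G^2=\tr H^2-\tr S^2$, this yields
\begin{align}
\Psi(s)&=\int_0^\infty\frac{s^2\kappa(t)}{(1+st)^2}\,dt+\frac12\sum_j\log\Big(1+\frac{s^2y_j^2}{(1+sx_j)^2}\Big),\label{eq:Psi2}\\
\theta_S^2&=2\int_0^\infty\kappa(t)\,dt+\sum_jy_j^2 .\label{eq:theta2}
\end{align}
Define
\[
\beta_j=(b_j-1/R)_+,\qquad q=\int_0^{1/R}\kappa\,dt+\frac12\sum_jy_j^2,\qquad \Phi(x)=qx^2+\sum_j\psi(\beta_jx).
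\]
For $t\ge1/R$ we have $\kappa(t)=\sum(b_j-t)_+$. So \eqref{eq:theta2} reads $\theta_S^2=2q+\sum\beta_j^2$, and the part $t\ge1/R$ of the integral in \eqref{eq:Psi2} equals $\sum\psi(\beta_j\tilde s)$. For $t\le1/R$ the weight $s^2/(1+st)^2$ lies between $\tilde s^2$ and $s^2$. Since $x/(1+x)\le\log(1+x)\le x$ and $|1+s\mu_j|\le1+s/R$, the $j$-th logarithm in \eqref{eq:Psi2} lies between $\tilde s^2y_j^2$ and $s^2y_j^2$. Therefore
\begin{equation}\label{eq:sandwich}
\Phi(\tilde s)\le\Psi(s)\le(1+s/R)^2\,\Phi(\tilde s).
\end{equation}

\emph{Step 2: proof of \eqref{eq:keyA}.} We may assume $\theta_S>0$. As $\beta_j\le\theta_S$, the properties of $\psi(x)/x^2$ give
\[
\Phi(x)\ge\Big(2q+\sum_j\beta_j^2\Big)\frac{\psi(\theta_Sx)}{\theta_S^2}=\psi(\theta_Sx).
\]
Now take $x=\tilde s$ and use \eqref{eq:sandwich} and \eqref{eq:Psi}.

\emph{Step 3: proof of \eqref{eq:keyB}.} Let $p$ be the number of indices with $b_j>3/r$. Since $r<R$, each of them has $\beta_j\tilde r\ge1$. As $\psi(1)>1/4$, we get $p\le4\Phi(\tilde r)$.

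The spectral subspace of $H$ for $[0,3/r]$ has codimension $p$. Let $z$ belong to it and satisfy $\pm\langle Sz,z\rangle\ge\|z\|^2/r$. Then $y=(I+rH)^{1/2}z$ satisfies $\pm\langle S_ry,y\rangle\ge\|y\|^2/(4r)$. By the min-max principle for each sign, $S_r$ has at least $n_S(r)-2p$ eigenvalues of modulus at least $1/(4r)$. Each contributes at least $\frac12\log\frac{17}{16}>\frac1{34}$ to $\Psi(r)$ in \eqref{eq:Psi}. With \eqref{eq:sandwich} we obtain
\[
n_S(r)\le2p+34\Psi(r)\le144\,\Phi(\tilde r).
\]
The quotient $\Phi(x)/x$ is nondecreasing, and $\tilde r\le\tilde s$. Hence $\Phi(\tilde r)\le(\tilde r/\tilde s)\Phi(\tilde s)\le2(r/s)\Lambda_S(s)$, which proves \eqref{eq:keyB}.

\emph{Step 4: infinite dimension.} Let $G_n=H_n+iS_n$ be the compression of $G$ to the span of the first $n$ vectors of an orthonormal eigenbasis of $S$. Fix $R'<R$. We claim that $G_n$ has spectral radius at most $1/R'$ for large $n$.

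Otherwise, along a subsequence, there are unit vectors with $G_nz_n=\lambda_nz_n$, $z_n\rightharpoonup z$ and $\lambda_n\to\lambda$, where $|\lambda|\ge1/R'$. Then $Gz=\lambda z$, so $z=0$. Since $S$ is compact, the essential spectrum of $H$ is contained in the spectrum of $G$. Thus $(H-1/R)_+$ is compact, and
\[
|\lambda|=\lim|\langle Gz_n,z_n\rangle|=\lim\langle Hz_n,z_n\rangle\le1/R,
\]
a contradiction.

We apply the finite-dimensional result to $G_n$ and $R'$. Here $\Lambda_{S_n}\le\Lambda_S$, $\theta_{S_n}\to\theta_S$ and $n_{S_n}(r)\to n_S(r)$. Letting $n\to\infty$ and then $R'\to R$ completes the proof.
\end{proof}

\subsection{Decay rates and passive interconnections}

Let $\mathcal A$ generate a contraction semigroup $T(t)$. Its \emph{decay rate} is
\[
\alpha(\mathcal A)=\sup\Big\{\alpha\ge0:\ \sup_{t\ge0}e^{\alpha t}\|T(t)\|<\infty\Big\}\in[0,\infty].
\]
If $\mathcal A$ is boundedly invertible, we write $-\mathcal A^{-1}=H(\mathcal A)+iS(\mathcal A)$ with both parts self-adjoint. Dissipativity gives $H(\mathcal A)\ge0$. The spectrum of $\mathcal A$ lies in $\re\lambda\le-\alpha(\mathcal A)$. So if $\alpha(\mathcal A)>0$ and $S(\mathcal A)$ is Hilbert--Schmidt, Lemma~\ref{lem:key} applies to $-\mathcal A^{-1}$ with every finite $R\in(0,\alpha(\mathcal A)]$.

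\begin{definition}\label{def:order}
Let $\mathcal J$ and $\mathcal A$ generate contraction semigroups on closed subspaces $Z$ and $\tilde Z$ of one Hilbert space. We call $\mathcal A$ a \emph{passive interconnection of $\mathcal J$ of order at most $k$} if the two operators agree on a subspace that has codimension at most $k$ both in $D(\mathcal J)$ and in $D(\mathcal A)$.
\end{definition}

For instance, connect a plant through $p$ collocated ports, at the boundary or inside the domain, to a PH controller with $n$ states. The total energy does not increase. The closed-loop operator acts as the plant operator whenever the controller state and the $p$ outputs vanish, so the order is at most $n+p$. Attached rigid bodies and springs are covered in the same way. Order $0$ means $\mathcal A=\mathcal J$.

\begin{lemma}\label{lem:count}
In Definition~\ref{def:order}, let both operators be boundedly invertible and let $S(\mathcal J)$ be compact. Then $S(\mathcal A)$ is compact, and $|n_{S(\mathcal A)}(r)-n_{S(\mathcal J)}(r)|\le2k$ for all $r>0$.
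\end{lemma}

\begin{proof}
The image of the common subspace has codimension at most $k$ in $Z$ and in $\tilde Z$. The two inverses agree on it, and so do the quadratic forms of $S(\mathcal J)$ and $S(\mathcal A)$. For each sign, the maximal dimension of a subspace on which $\pm\langle Sz,z\rangle\ge\|z\|^2/r$ therefore differs by at most $k$ between the two operators. Both claims follow from the spectral theorem.
\end{proof}

\section{Main result}\label{sec:main}

\subsection{Energy formulation of the Timoshenko beam with general damping}

The undamped beam on $[0,L]$ obeys
\begin{equation}\label{eq:beam}
\rho w_{tt}=\big(K(w'-\phi)\big)',\qquad I_\rho\phi_{tt}=(EI\phi')'+K(w'-\phi),
\end{equation}
where $w$ is the deflection, $\phi$ is the rotation, and a prime denotes $\partial/\partial\xi$. It is clamped at $\xi=0$ and free at $\xi=L$. Throughout, the linear density $\rho$, the rotary inertia $I_\rho$ and the stiffnesses $K$, $EI$ are positive Lipschitz functions on $[0,L]$.

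For a scaling parameter $h>0$ we set $u=(w,h\phi)^T$, $v=u_t$ and
\[
M=\diag\Big(\rho,\frac{I_\rho}{h^2}\Big),\qquad \mathcal K=\diag\Big(K,\frac{EI}{h^2}\Big),\qquad P=\frac1h\begin{bmatrix}0&-1\\0&0\end{bmatrix}.
\]
We equip $V=\{u\in H^1(0,L;\mathbb C^2):u(0)=0\}$ and $L_2(0,L;\mathbb C^2)$ with the inner products
\[
a(u,\zeta)=\int_0^L(\zeta'+P\zeta)^*\mathcal K(u'+Pu)\,d\xi,\qquad m(v,\zeta)=\int_0^L\zeta^*Mv\,d\xi,
\]
respectively. The state space is $Z=V\times L_2$. The energy variables $(\rho w_t,I_\rho\phi_t,w'-\phi,\phi')$ identify it isometrically with the complexified PH state space of \cite{Mattioni2022}. The \emph{natural frequencies} $0<\omega_1\le\omega_2\le\cdots$ are the square roots of the eigenvalues of $a$ relative to $m$. We write $N(r)=\#\{j:\omega_j\le r\}$.

A \emph{damping} is any bounded, Hermitian, nonnegative form $d$ on $V$. The damped beam operator is given by $\mathcal J_d(u,v)=(v,\dot v)$, where
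\begin{equation}\label{eq:weak}
m(\dot v,\zeta)+d(v,\zeta)+a(u,\zeta)=0\qquad\text{for all }\zeta\in V.
\end{equation}
Its domain consists of the pairs in $V\times V$ for which such a $\dot v\in L_2$ exists. This class contains the viscous and tip dampers of \cite{Mattioni2022}, as well as pointwise, Kelvin--Voigt and nonlocal dampings.

\begin{proposition}\label{prop:gen}
For every damping $d$, the operator $\mathcal J_d$ is boundedly invertible and generates a contraction semigroup on $Z$. The operator $S(\mathcal J_d)$ does not depend on $d$. It is compact, with eigenvalues $\pm1/\omega_j$.
\end{proposition}

\begin{proof}
By \eqref{eq:weak}, $\re\langle\mathcal J_d(u,v),(u,v)\rangle=-d(v,v)\le0$. The equation $-\mathcal J_d(u,v)=(f,g)$ means that $v=-f$ and $a(u,\zeta)=d(f,\zeta)+m(g,\zeta)$ for all $\zeta\in V$. So $\mathcal J_d$ has a bounded inverse, and the Lumer--Phillips theorem applies. Moreover,
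\[
\langle-\mathcal J_d^{-1}(f,g),(f,g)\rangle=d(f,f)+2i\im m(g,f).
\]
The imaginary part is independent of $d$. For $d=0$ the operator is skew-adjoint, with compact resolvent and eigenvalues $\pm i\omega_j$.
\end{proof}

The quantity to be determined is
\begin{equation}
\alpha_k=\sup\big\{\alpha(\mathcal A):\ \mathcal A\text{ is a passive interconnection of some }\mathcal J_d\text{ of order at most }k\big\}.
\end{equation}

Our lower bounds use only \emph{elastic supports}. Given points $\xi_1,\dots,\xi_n\in(0,L]$ and real symmetric $2\times2$ matrices $Q_i\ge0$, we add $\sum_i\zeta(\xi_i)^*Q_iu(\xi_i)$ to $a(u,\zeta)$, both in \eqref{eq:weak} and in the norm. The proof above again gives a contraction semigroup. The new state space embeds isometrically in $Z\times\mathbb C^{2n}$ by adjoining the coordinates $Q_i^{1/2}u(\xi_i)$. The new generator agrees with $\mathcal J_d$ when $u(\xi_i)=v(\xi_i)=0$ for all $i$. Hence $n$ supports form a passive interconnection of order at most $4n$.

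If $\omega$ is the first frequency of the beam, supported or not, then \emph{critical viscous damping} $d=2\omega m$ gives the decay rate $\omega$. Indeed, $e^{\omega t}u$ then solves an undamped equation with nonnegative stiffness, whose solutions grow at most linearly.

We describe slender beams as follows.

\begin{assumption}\label{ass:slender}
The units are such that $L=1$. For some $h\in(0,1]$ and $C_0\ge1$, the functions $\rho$, $K$, $I_\rho/h^2$ and $EI/h^2$ take values in $[1/C_0,C_0]$ and have Lipschitz constants at most $C_0/h$.
\end{assumption}

Thus $h$ is comparable to the radius of gyration of the section divided by the length. Under this assumption, $c,C,C_1,C_2$ denote positive constants that depend only on $C_0$.

\begin{lemma}\label{lem:freq}
Under Assumption~\ref{ass:slender}, for all integers $n\ge1$ and all $u\in V$,
\begin{equation}\label{eq:poincare}
c\,\min\{n,hn^2\}^2\,m(u,u)\le a(u,u)+n\sum_{i=1}^{n-1}|u(i/n)|^2 .
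\end{equation}
Moreover, $c\min\{j,hj^2\}\le\omega_j\le Chj^2$ for all $j\ge1$. In particular, $N(r)\le C(r+\sqrt{r/h})$.
\end{lemma}

\begin{proof}
Let $e=u'+Pu$ and $\ell=1/n$, so that $u_2'=e_2$ and $u_1'=e_1+u_2/h$. In the $L_2$ norm of $(i\ell,(i+1)\ell)$,
\[
\|u_2\|\le\sqrt\ell\,|u_2(i\ell)|+\ell\|e_2\|,\qquad \|u_1\|\le\sqrt\ell\,|u_1(i\ell)|+\ell\|e_1\|+\frac\ell h\|u_2\|.
\]
Hence $\|u\|^2\le C(\ell+\ell^2/h)^2(\|e\|^2+n|u(i\ell)|^2)$. Summing over $0\le i<n$ gives \eqref{eq:poincare}. The sum in \eqref{eq:poincare} vanishes on a subspace of codimension $2n-2$. The min-max principle with $n=\lceil j/2\rceil$ then gives the lower bound on $\omega_j$.

For the upper bound, fix a nonzero $\chi\in C_c^\infty(0,1)$. Take $w$ in the span of the functions $\chi(j\xi-i)$, $0\le i<j$, and $\phi=w'$. On this $j$-dimensional space, $a(u,u)=\int EI|w''|^2\,d\xi\le Ch^2j^4m(u,u)$.
\end{proof}

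\subsection{Stability analysis}

We first describe designs that stop the beam in finite time. The impedance matrix, the slowness matrix and the travel time at the slower speed are
\[
W=(M\mathcal K)^{1/2},\qquad \Sigma=\diag\Big(\sqrt{\rho/K},\sqrt{I_\rho/EI}\Big),\qquad \vartheta(\xi)=\int_0^\xi\|\Sigma(\eta)\|\,d\eta .
\]

\begin{proposition}\label{prop:extinction}
Let $0=\xi_0<\dots<\xi_n=L$. Let $X$ be a real symmetric matrix function that is Lipschitz on each $(\xi_{i-1},\xi_i)$ and solves there
\begin{equation}\label{eq:riccati}
X'=XP+P^TX+X\mathcal K^{-1}X .
\end{equation}
With the convention $X(L+)=0$, suppose that
\begin{align}
Q_i&:=X(\xi_i-)-X(\xi_i+)\ge0,\qquad 1\le i\le n,\label{eq:Q}\\
\Gamma&:=-W'+WP+P^TW+\Sigma X+X\Sigma\ge0\quad\text{a.e.}\label{eq:Gamma}
\end{align}
Then, with the supports $Q_i$ at $\xi_i$ and the damping
\begin{equation}\label{eq:localdamping}
d(v,\zeta)=\int_0^L\zeta^*\Gamma v\,d\xi+\zeta(L)^*W(L)v(L),
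\end{equation}
every solution vanishes for $t\ge2\vartheta(L)$.
\end{proposition}

\begin{proof}
By density we may take the initial state in the domain of the generator. Let $f=\mathcal K(u'+Pu)$. The weak equation gives $Mv_t=f'-P^Tf-\Gamma v$ between the supports. It also shows that $f$ jumps by $Q_iu(\xi_i)$ at each interior support, and that $f(L)=-Q_nu(L)-W(L)v(L)$. By \eqref{eq:Q}, the function
\[
g=f+Wv+Xu
\]
has no jumps, belongs to $H^1$, and vanishes at $L$. Using $\Sigma W=M$, $\Sigma\mathcal K=W$ and $u'=\mathcal K^{-1}f-Pu$, we compute
\[
\Sigma g_t-g'=-(P^T+X\mathcal K^{-1})f+(WP+\Sigma X-W'-\Gamma)v+(XP-X')u .
\]
Substitute $f=g-Wv-Xu$. The coefficient of $v$ vanishes by \eqref{eq:Gamma}, and that of $u$ by \eqref{eq:riccati}. With the bounded matrix $F=P+\mathcal K^{-1}X$ we obtain the cascade
\begin{align}
\Sigma g_t&=g'-F^Tg,& g(L,t)&=0,\label{eq:g}\\
\Sigma u_t&=-u'-Fu+\mathcal K^{-1}g,& u(0,t)&=0,\label{eq:u}
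\end{align}
where \eqref{eq:u} restates the definition of $g$.

For $p>0$ consider the weighted Lyapunov function $V_p=\int_0^Le^{p\vartheta}g^*\Sigma g\,d\xi$, of the type used in \cite{Bastin2016}. Integration by parts in \eqref{eq:g}, with $\Sigma\le\vartheta'I$, gives $\dot V_p\le(b-p)V_p$ for a constant $b$ independent of $p$. Thus
\[
\int_0^Lg^*\Sigma g\,d\xi\,\Big|_{t}\le e^{bt-p(t-\vartheta(L))}\int_0^Lg^*\Sigma g\,d\xi\,\Big|_{0}.
\]
Letting $p\to\infty$ and using continuity in time, we find $g=0$ for $t\ge\vartheta(L)$. From then on \eqref{eq:u} is homogeneous. The same argument with $\int_0^Le^{-p\vartheta}u^*\Sigma u\,d\xi$ gives $u=0$, and hence $v=0$, for $t\ge2\vartheta(L)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:slender} there are $c,C>0$, depending only on $C_0$, such that the following holds for every integer $k\ge0$.
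\begin{enumerate}[i)]
\item If $(k+1)h\le c$, then
\begin{equation}
c\,h(k+1)^2\le\alpha_k\le C\,h(k+1)^2,
\end{equation}
and $\alpha_k$ is comparable to $\omega_{k+1}$. The lower bound is achieved by equally spaced elastic supports with critical viscous damping.
\item If $kh\ge C$, then $\alpha_k=\infty$. More precisely, there are at most $k/4$ equally spaced elastic supports and a damping \eqref{eq:localdamping}, with $\Gamma\ge0$ bounded, for which every solution vanishes for $t\ge2\vartheta(L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound in i).} Let $(k+1)h\le1$ and $n=\lfloor k/4\rfloor+1$, so that $(k+1)/4\le n\le k+1$. Place supports $Q_i=nI$ at the points $i/n$, $1\le i<n$. Their order is at most $k$. By \eqref{eq:poincare}, the first frequency of the supported beam is at least $c\,h(k+1)^2$. Critical viscous damping turns this frequency into the decay rate.

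\emph{Upper bound in i).} Let $\mathcal A$ be a passive interconnection of some $\mathcal J_d$, of order at most $k$, with $\alpha(\mathcal A)>0$. Write $S=S(\mathcal A)$. Proposition~\ref{prop:gen} and Lemmas~\ref{lem:count} and~\ref{lem:freq} give
\begin{equation}\label{eq:nS}
2N(r)-2k\le n_S(r)\le2k+C\big(r+\sqrt{r/h}\big).
\end{equation}
In particular, $S$ is Hilbert--Schmidt. By Lemma~\ref{lem:freq} we can fix $C_1$ so that $r_0:=C_1h(k+1)^2\ge\omega_{2k+1}$. Set
\[
\nu=\sup_{0<r\le r_0}\frac{n_S(r)}r .
\]
This number is finite because $S$ is bounded, and \eqref{eq:nS} gives $\nu r_0\ge2(k+1)$.

Let $\lambda\ge1$ be a constant to be chosen. Put $s=\lambda r_0$ and assume $(k+1)h\le1/\lambda$. We split the integral in \eqref{eq:Lambda} at $r_0$, using $n_S(r)\le\nu r$ below $r_0$ and \eqref{eq:nS} above it. This gives
\[
\Lambda_S(s)\le\nu r_0+k\log(1+\lambda^2)+C\big(s+\sqrt{s/h}\big).
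\]
Here $s\le C_1(k+1)$ and $\sqrt{s/h}=\sqrt{C_1\lambda}\,(k+1)$. Hence $\Lambda_S(s)\le C_2\sqrt\lambda\,\nu r_0$, with $C_2\ge1$ independent of $\lambda$.

If $\alpha(\mathcal A)>s$, then \eqref{eq:keyB} holds for every $r\le r_0$, and so
\[
\nu\le300\,\frac{\Lambda_S(s)}s\le\frac{300\,C_2}{\sqrt\lambda}\,\nu .
\]
This is impossible for $\lambda=(600C_2)^2$. With that choice, $\alpha(\mathcal A)\le\lambda C_1h(k+1)^2$. The comparison with $\omega_{k+1}$ follows from Lemma~\ref{lem:freq}.

\emph{Proof of ii).} Let $b=5C_0^3$, $n=\lceil50C_0^7/h\rceil$ and $\xi_i=i/n$. Write $P=P_0/h$, so that $\|P_0\|=1$, and $X=Y/h$. Equation \eqref{eq:riccati} becomes
\[
hY'=YP_0+P_0^TY+Y\mathcal K^{-1}Y .
\]
On each $(\xi_{i-1},\xi_i)$ we solve it backwards from $Y(\xi_i-)=bI$. The solution is real and symmetric. As long as $\|Y-bI\|\le1$,
\begin{align*}
\|hY'\|&\le2(b+1)+C_0(b+1)^2\le48C_0^7,\\
hY'&\ge\big((b-1)^2/C_0-2(b+1)\big)I\ge(16C_0^5-12C_0^3)I\ge0 .
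\end{align*}
By the first estimate and the choice of $n$, the solution exists and satisfies $\|Y-bI\|\le1$ on the whole interval. By the second, $Y(\xi_{i-1}+)\le bI$. Hence \eqref{eq:Q} holds, with $Q_n=(b/h)I$.

Assumption~\ref{ass:slender} gives $\|W\|\le C_0$, $h\|W'\|\le C_0^2$ and $C_0^{-1}I\le\Sigma\le C_0I$. Therefore $\Gamma$ is bounded and
\begin{align*}
h\Gamma&=-hW'+WP_0+P_0^TW+2b\Sigma+\Sigma(Y-bI)+(Y-bI)\Sigma\\
&\ge(-C_0^2-2C_0+10C_0^2-2C_0)I\ge0 .
\end{align*}
Proposition~\ref{prop:extinction} applies. The order of the design is at most $4n\le204C_0^7/h$.
\end{proof}

\begin{remark}
The upper bound measures the cost of passivity. A boundary state feedback at the tip changes only two boundary conditions, yet such feedbacks can give arbitrarily fast decay \cite{Chen2024,Schmidt2026}. They need not make the physical energy decrease, which is what Definition~\ref{def:order} requires.
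\end{remark}

\begin{remark}
Part i) uses only the upper and lower bounds on the parameters, not their Lipschitz constants. In its upper bound, the restriction on $k$ serves only to control the term $Cr$ in \eqref{eq:nS}. This term is absent for an Euler--Bernoulli cantilever, whose frequencies are comparable to $j^2$. For that model the same proof gives $\alpha_k=O((k+1)^2)$ for all $k$, so the transition in ii) does not occur.
\end{remark}

For damping alone, inequality \eqref{eq:keyA} gives an explicit bound that does not need Assumption~\ref{ass:slender}. Define
\begin{gather}
\tau_1=\int_0^L\sqrt{\frac\rho K}\,d\xi,\qquad \tau_2=\int_0^L\sqrt{\frac{I_\rho}{EI}}\,d\xi,\qquad \tau=\tau_1+\tau_2,\qquad \Lambda(s)=\sum_j\log\Big(1+\frac{s^2}{\omega_j^2}\Big),\notag\\
\theta^2=2\int_0^L\!\!\int_0^\xi\Big(\frac{\rho(\xi)}{K(\eta)}+\frac{\rho(\xi)(\xi-\eta)^2+I_\rho(\xi)}{EI(\eta)}\Big)d\eta\,d\xi,\qquad\theta>0 .\label{eq:theta}
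\end{gather}

\begin{theorem}\label{thm:explicit}
Let the parameters in \eqref{eq:beam} be positive and Lipschitz.
\begin{enumerate}[i)]
\item If $\theta>\tau$, then $\omega_1\le\alpha_0<\infty$, and
\begin{equation}\label{eq:explicit}
\frac1{\alpha_0}\ge\sup_{s>0}\Big(\frac{\theta}{\psi^{-1}(\Lambda(s))}-\frac1s\Big)>0 .
\end{equation}
\item For constant parameters, $\theta>\tau$ is equivalent to $\rho KL^4>144\,I_\rho EI$. In that case
\begin{equation}\label{eq:fifty}
\omega_1\le\alpha_0\le\frac{50\,\omega_1}{(1-\tau/\theta)^3}.
\end{equation}
\item For every $\lambda<1$ there is a beam with smooth parameters and $\theta>\lambda\tau$ for which a damping \eqref{eq:localdamping}, without supports, stops every solution in finite time.
\end{enumerate}
\end{theorem}

\begin{proof}
i) The numbers $1/\omega_j$ are the singular values of the map
\[
J:\big(\sqrt K(w'-\phi),\sqrt{EI}\,\phi'\big)\mapsto\big(\sqrt\rho\,w,\sqrt{I_\rho}\,\phi\big),\qquad J=\begin{bmatrix}J_1&J_b\\0&J_2\end{bmatrix},
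\]
on $L_2(0,L;\mathbb C^2)$ with its usual norm. The blocks $J_1,J_2,J_b$ are integral operators on $\eta<\xi$, with kernels $\sqrt{\rho(\xi)/K(\eta)}$, $\sqrt{I_\rho(\xi)/EI(\eta)}$ and $(\xi-\eta)\sqrt{\rho(\xi)/EI(\eta)}$. Computing the Hilbert--Schmidt norm gives $\theta^2=2\sum\omega_j^{-2}$.

By Proposition~\ref{prop:gen}, $S=S(\mathcal J_d)$ has $\theta_S=\theta$ and $\Lambda_S=\Lambda$ for every $d$. So \eqref{eq:keyA} gives
\begin{equation}\label{eq:beamA}
\psi\Big(\theta\frac{sR}{s+R}\Big)\le\Lambda(s)\qquad\text{for all } s>0,\ 0<R<\alpha_0 ,
\end{equation}
which rearranges to the first inequality in \eqref{eq:explicit}.

Replacing $w'-\phi$ by $w'$ changes $a(u,u)^{1/2}$ by at most $\max\sqrt{K/I_\rho}\;m(u,u)^{1/2}$. By the min-max principle, the $\omega_j$ stay at a bounded distance from the ordered frequencies of two uncoupled strings with travel times $\tau_1$ and $\tau_2$. The classical Sturm--Liouville asymptotics then give $N(r)/r\to\tau/\pi$. By dominated convergence in \eqref{eq:Lambda}, $\Lambda(s)/s\to\tau$. Hence $s\theta/\psi^{-1}(\Lambda(s))\to\theta/\tau>1$, and the supremum in \eqref{eq:explicit} is positive. Critical viscous damping gives $\alpha_0\ge\omega_1$.

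ii) Put $\tau_b=L^2\sqrt{\rho/EI}$. Then \eqref{eq:theta} gives $\theta^2=\tau_1^2+\tau_2^2+\tau_b^2/6$. So $\theta>\tau$ means $\tau_b^2>12\tau_1\tau_2$, which is the stated condition.

We apply \eqref{eq:subdet} to the two columns of $J$, and then to $J_b^*J_b+J_2^*J_2$. This bounds $e^{\Lambda(s)}=\det(I+s^2JJ^*)$ by the product of the corresponding determinants of $J_1$, $J_2$ and $J_b$. For $i=1,2$ the singular values of $J_i$ are $\tau_i/((j-\frac12)\pi)$. Those of $J_b$ are $\tau_b/x_j^2$, where the $x_j$ are the positive roots of the Euler--Bernoulli frequency function $\frac12(1+\cos x\cosh x)=\prod_j(1-x^4/x_j^4)$. Therefore
\begin{equation}\label{eq:Lambdabound}
e^{\Lambda(s)}\le\cosh(\tau_1s)\cosh(\tau_2s)\,\frac{2+\cosh\sqrt{2\tau_bs}+\cos\sqrt{2\tau_bs}}4\le e^{\tau s+\sqrt{2\tau_bs}} .
\end{equation}
Write $x=\theta s$ and $y=\theta R$ in \eqref{eq:beamA}. Since $\log(1+x)\le\sqrt x$, its left side is at least $x-x^2/y-\sqrt x$. Using \eqref{eq:Lambdabound} and $\tau_b\le\sqrt6\,\theta$, we get
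\[
1-\frac\tau\theta\le\frac xy+\frac{b}{\sqrt x},\qquad b=1+24^{1/4}.
\]
The choice $x=(by/2)^{2/3}$ gives $y(1-\tau/\theta)^3\le27b^2/4<70$. As $\theta\ge\sqrt2/\omega_1$, this proves \eqref{eq:fifty}.

iii) Take $L=h=1$, $\varepsilon>0$ and
\[
\rho=K=e^{-\varepsilon\xi},\qquad I_\rho=\varepsilon^{-1}e^{-\varepsilon\xi},\qquad EI=\varepsilon^{-3}e^{-\varepsilon\xi}.
\]
Proposition~\ref{prop:extinction} applies with $X=0$, because
\[
\Gamma=e^{-\varepsilon\xi}\begin{bmatrix}\varepsilon&-1\\-1&1/\varepsilon\end{bmatrix}\ge0 .
\]
Here $\tau=1+\varepsilon$, and the first term of \eqref{eq:theta} gives $\theta^2\ge e^{-\varepsilon}$. So $\theta>\lambda\tau$ for small $\varepsilon$.
\end{proof}

\begin{example}
Consider a uniform beam of rectangular section, with Poisson ratio $0.3$ and shear coefficient $5/6$, so that $\tau_1^2/\tau_2^2=3.12$. The condition $\theta>\tau$ holds as soon as the length exceeds $3.12^{1/4}\approx1.33$ times the depth.

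Let the length be $20$ times the depth, and take $\tau_2$ as the unit of time. Then $\tau_b^2=4800$ and $\theta^2=804.12$. At $s=1/2$, the first bound in \eqref{eq:Lambdabound} gives $\Lambda(s)<6.72<\psi(9.03)$, and \eqref{eq:explicit} yields $\alpha_0<0.88$. Since $\omega_1\ge\sqrt2/\theta>0.0498$, we conclude that
\[
\omega_1\le\alpha_0<18\,\omega_1 .
\]
The upper bound covers every damping $d$, and hence every rate that a Lyapunov function can certify for this damped beam.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We have studied the best decay rate of a slender Timoshenko cantilever with spatially varying parameters, under symmetric damping and passive linear interconnections of order $k$. Up to a small multiple of the slenderness, this rate is comparable to the $(k+1)$-th natural frequency. Beyond a large multiple of the slenderness, elastic supports and local dampers stop the beam in finite time. For damping alone, the rate is explicitly bounded when $\theta>\tau$, and the constant in this condition cannot be lowered.

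Three questions remain open. The first is the exact order at which $\alpha_k$ becomes infinite, which we locate only up to a constant factor. The second is whether extinction is possible with a diagonal viscous damping, since the matrix \eqref{eq:Gamma} couples the two velocities. The third is to decide which beams with $\theta\le\tau$ have $\alpha_0<\infty$; the thick beam simulated in \cite{Mattioni2022} belongs to this range.

\end{document}
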